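# Exact consumer surplus with an endogenous price: a short proof of Vanhems' theorem by duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanhems (2010) estimates exact consumer surplus by inserting a kernel instrumental variable estimator of demand into a differential equation. Her main theorem linearizes the error and bounds the mean square of the linear term. It assumes smoothness, polynomial spectral decay, uniform consistency of the estimated income derivative, and an inequality that allows income to be held fixed. We give a short, self-contained proof for the same estimator, tuning parameters and rate. One duality identity replaces the term-by-term expansion of the demand estimator. We take the hypotheses in the form used by the original proof, including its smoothness in income. We also weaken the spectral conditions, which cannot hold as printed, and correct a sign in the linear term.

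Keywords: Nonparametric instrumental regression, exact consumer surplus, Tikhonov regularization, duality

JEL classifications: Primary C14; secondary C30

## 1 Introduction

This paper concerns the accuracy with which the welfare effect of a price change can be estimated when price is endogenous. Let $g(p,y)$ be demand at price $p$ and income $y$, and fix a reference price $p^1\in\,]0,1[$. The exact consumer surplus $S_y$ solves

$$S_y'(p)=-g(p,y-S_y(p)),\qquad S_y(p^1)=0. \tag{1.1}$$

Hausman and Newey (1995) and Vanhems (2006) study the estimator obtained by replacing $g$ with a nonparametric regression. To allow for endogeneity, Vanhems (2010) uses instead the Tikhonov estimator $\widehat g$ of Hall and Horowitz (2005). Her Theorem 4.2 splits the error in $S_y$ into a linear term and a vanishing residual. It then bounds the mean square of the linear term, under spectral conditions and an inequality recalled below as (4.3). Our references to that paper are to its version of January 10, 2010.

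The original proof is the only one we know. It linearizes (1.1) by the implicit function theorem in Banach spaces. It then follows Hall and Horowitz (2005) in expanding $\widehat g$ into four terms, which are subdivided in turn. The first is treated in detail, while the other three require long moment calculations that are only indicated.

We do not expand the estimated inverse. We test the equation defining $\widehat g$ against two functions: the error itself, which gives a rough bound, and the solution of a deterministic dual equation, which sharpens it. This controls every linear functional of $\widehat g$ at once (Proposition 4.3). The spectral conditions then enter through a single elementary series. For the linearization, it is enough to subtract two scalar differential equations.

The devices we combine are classical. The duality argument is modelled on that of Aubin (1967) and Nitsche (1968) for finite elements. Norms weighted by the regularized operator are used for ridge regression by Caponnetto and De Vito (2007). Averaging a U-statistic over rearrangements of the sample goes back to Hoeffding (1963).

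There is also related work on functionals of instrumental regressions. Carrasco, Florens, and Renault (2007) consider scalar products of Tikhonov estimators, and Breunig and Johannes (2016) obtain minimax rates with a Galerkin estimator. Chen and Christensen (2018) develop inference on exact consumer surplus with sieves. Bennett et al. (2023) estimate a dual solution to debias a functional, which leaves a product remainder similar to ours. We rely on none of these results.

Sections 2 and 3 describe the model and the estimator. Section 4 states the assumptions, compares them with the printed ones, and gives the results. Section 5 contains an example, and the Appendix contains the proofs.

## 2 Model specification

### 2.1 The linear equation

Let $Q$, $P$, $Y$ and $W$ denote quantity, price, income and the instrument. The vector $(P,Y,W)$ has density $f$ on $[0,1]^3$, and

$$E(Q-g(P,Y)\mid Y,W)=0. \tag{2.1}$$

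We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L_2[0,1]$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Put $g_y=g(\cdot,y)$ and

$$(A_y\psi)(w)=\int f(p,y,w)\psi(p)\,dp,\qquad T_y=A_y^*A_y .$$

Let $\lambda_{yj}$ and $\phi_{yj}$ be the eigenvalues and eigenfunctions of $T_y$, and let $b_{yj}=\langle g_y,\phi_{yj}\rangle$.

### 2.2 The nonlinear equation

Suppose that $g$ is continuously differentiable, and write $\partial_2$ for the derivative in income. For $y\in\,]0,1[$, choose an interval $\mathcal I_y=[p^1-\varepsilon_1,p^1+\varepsilon_1]$ and a rectangle $D_y=\mathcal I_y\times[y-\varepsilon_2,y+\varepsilon_2]\subset[0,1]^2$ such that

$$\varepsilon_1\max_{D_y}|g|<\varepsilon_2,\qquad \varepsilon_1\max_{D_y}|\partial_2g|<1. \tag{2.2}$$

Solutions are sought with values in $[-\varepsilon_2,\varepsilon_2]$. Equation (1.1) has exactly one on $\mathcal I_y$ (see Section A.3). Set $\theta_y(t)=\partial_2g(t,y-S_y(t))$ and

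$$(M_y\psi)(p)=\int_{p^1}^p\psi(t)\exp\Big(\int_t^p\theta_y(s)\,ds\Big)dt,\qquad p\in\mathcal I_y. \tag{2.3}$$

Functions on $\mathcal I_y$ are extended by zero. We denote the integral kernel of $M_y$ by $m_y(p,t)$.

## 3 Estimation

### 3.1 Consumer demand

Let $K_h(x,x')$ be the weight that a boundary kernel of bandwidth $h$ gives to an observation $x'$ at the point $x$. For bandwidths $h_p,h_y$ and a fixed $y$, define $k_i=K_{h_y}(y,Y_i)$ and

$$F_i\psi=k_i\,\langle K_{h_p}(\cdot,P_i),\psi\rangle\,K_{h_p}(\cdot,W_i),\qquad \widehat A_y=\frac1n\sum_iF_i,\qquad \widehat T_y=\widehat A_y^*\widehat A_y .$$

With regularization parameter $a>0$, the estimator $\widehat g_y=\widehat g(\cdot,y)$ is

$$\widehat g_y=(\widehat T_y+a)^{-1}\widehat s_y,\qquad \widehat s_y(p)=\frac1{n(n-1)}\sum_{i\ne j}Q_ik_ik_jK_{h_p}(p,P_j)K_{h_p}(W_i,W_j). \tag{3.1}$$

This is estimator (3.1) of Vanhems (2010), with the leave-one-out density written out.

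### 3.2 Exact consumer surplus

The estimator $\widehat S_y$ solves

$$\widehat S_y'(p)=-\widehat g(p,y-\widehat S_y(p)),\qquad \widehat S_y(p^1)=0. \tag{3.2}$$

The linear term of its error is

$$I(p,y)=-\int(\widehat g-g)(t,y-S_y(t))\,m_y(p,t)\,dt. \tag{3.3}$$

## 4 Asymptotic behavior of the estimator

### 4.1 Assumptions

Throughout, $C$ denotes constants independent of $n$, $y$ and $j$.

- **[A1]** The observations $(Q_i,P_i,Y_i,W_i)$, $1\le i\le n$, are independent copies of $(Q,P,Y,W)$, and (2.1) holds.

- **[A2]** The density $f$ has bounded derivatives up to order $r\ge2$ on $[0,1]^3$. The function $g$ is continuously differentiable on $[0,1]^2$, and $E(Q^2\mid P,Y,W)\le C$. The map $y\mapsto(A_yg_y)(w)$ has $r$ derivatives, bounded uniformly in $y$ and $w$.

- **[A3]** We have $\alpha>1$, $\beta>1/2$, $\nu>0$ and $\beta+\nu-1/2<\alpha<2\beta$, and
$$|b_{yj}|\le Cj^{-\beta},\qquad j^{-\alpha}\le C\lambda_{yj},\qquad \|M_y\phi_{yj}\|\le Cj^{-\nu-1/2}.$$

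- **[A4]** With $\tau=2r/(2r+1)$, we have $a\asymp n^{-\alpha\tau/(2\beta+\alpha)}$ and $h_p\asymp h_y\asymp n^{-1/(2r+1)}$.

- **[A5]** The kernel $K_h(x,x')$ is continuously differentiable in $x$. For $x,x'\in[0,1]$ and $0\le l<r$,
$$|K_h(x,x')|\le Ch^{-1}1\{|x-x'|\le Ch\},\qquad \int_0^1K_h(x,x')(x'-x)^l\,dx'=1\{l=0\}.$$

- **[A6]** For each $y$, the $\phi_{yj}$ form an orthonormal basis of $L_2[0,1]$.

- **[A7]** For each $y$, $\max_{D_y}|\partial_2\widehat g-\partial_2g|\to0$ in probability.

**Remark 4.1.** These assumptions compare with those of Vanhems (2010) as follows.

- *In three places we follow what her argument uses, rather than her printed list.* First, [A5] spells out the boundary kernel required by her Remark 4.1. Second, the last sentence of [A2] is missing from her list but is used for her bias term $I_2$; it follows from condition MV.2 of Hall and Horowitz (2005). Third, she assumes $\sum_k|c_{yjk}|\le Cj^{-2\nu}$ for the coefficients of $m_y$ in the product eigenbasis. Her displayed expansion attaches $j$ to $p$, whereas her proof applies the bound with $j$ attached to $t$, as we do.

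- *Our spectral conditions are weaker.* Since she takes $\nu>1/2$, her coefficient bound gives $\|M_y\phi_{yj}\|\le Cj^{-2\nu}\le Cj^{-\nu-1/2}$. We do not need $\nu>1/2$, the restriction $\alpha<\min(2\nu,\beta+\nu)$, her bound on the Fourier coefficients of $f$, or uniformly bounded eigenfunctions.

- *No case of the printed statement is lost, because its hypotheses are incompatible.* They make $\sum_{j,k}|c_{yjk}|$ finite and the continuous functions $\phi_{yj}=\lambda_{yj}^{-1}T_y\phi_{yj}$ uniformly bounded. Hence $m_y$ would agree almost everywhere with a continuous function, although it jumps across the diagonal $t=p$. Our proofs make no use of this observation. Section 5 shows that the weaker conditions above are compatible with the jump.

### 4.2 Theoretical properties

Assume [A1]–[A7]. The two theorems are numbered as in Vanhems (2010).

**THEOREM 4.1.** *For each $y\in\,]0,1[$, equations (1.1) and (3.2) have unique solutions on a common neighborhood of $p^1$. With probability tending to one, this neighborhood can be taken to be $\mathcal I_y$.*

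**THEOREM 4.2.**

- *Linear decomposition. For each $y\in\,]0,1[$, with probability tending to one,*
$$\widehat S_y(p)-S_y(p)=I(p,y)+R_n(p,y)\quad\text{for all }p\in\mathcal I_y, \tag{4.1}$$
*where $\max_p|R_n(p,y)|=o_P(1)\,\|I(\cdot,y)\|=o_P(1)$.*

- *Convergence in mean square. We have*
$$\sup_yE\|M_y(\widehat g_y-g_y)\|^2=O\Big(n^{-\tau\frac{2(\beta+\nu)-1}{2\beta+\alpha}}\Big). \tag{4.2}$$
*Consequently, under the additional condition of the original theorem,*
$$\sup_yE\|I(\cdot,y)\|^2\le\sup_y\int E\Big\{\int(\widehat g-g)(t,y)\,m_y(p,t)\,dt\Big\}^2dp, \tag{4.3}$$
*we have*
$$\sup_yE\|I(\cdot,y)\|^2=O\Big(n^{-\tau\frac{2(\beta+\nu)-1}{2\beta+\alpha}}\Big). \tag{4.4}$$

Both theorems rest on the next bound, which needs no decay of eigenvalues or coefficients. Write $T_y^+=(T_y+a)^{-1}$ and $g_{y,a}=T_y^+T_yg_y$.

**PROPOSITION 4.3.** *Assume [A1], [A2], [A4], [A5] and $0<\alpha<2\beta$. Uniformly in $y\in[0,1]$ and $m\in L_2[0,1]$,*

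$$E\langle m,\widehat g_y-g_{y,a}\rangle^2\le Cn^{-\tau}\langle m,T_y^+m\rangle. \tag{4.5}$$

*Moreover, $E\|\widehat g_y-g_{y,a}\|^2\to0$.*

Three comments complete the comparison with the original statement.

- The exponent in (2.3) is printed in Vanhems (2010) with the opposite sign. Section A.4 derives the sign used here, which agrees with Chen and Christensen (2018).

- The proof of (4.2) applies to any family of square-integrable kernels satisfying [A3]. It therefore covers either sign, and also $y\in\{0,1\}$ whenever $m_y$ is defined there.

- The original theorem asserts that $R_n$ tends to zero. We also show that it is negligible relative to the linear term. The discussion around her equation (3.5) compares $R_n$ instead with the $L_2(D_y)$ norm of $\widehat g-g$. We neither use nor claim that comparison.

## 5 An example and concluding remarks

Let $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos((j-1)\pi t)$ for $j\ge2$. Take

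$$f(p,y,w)=\sum_{j\ge1}j^{-4}\phi_j(p)\phi_j(w),\qquad g(p,y)=y(2+\cos\pi p),\qquad Q=g(P,Y)+P-E(P\mid W).$$

Then $f$ is a positive density with two bounded derivatives, $\lambda_{yj}=j^{-8}$, and (2.1) holds. The primitive of $\phi_j$ vanishing at $p^1$ is $O(1/j)$ and $\theta_y$ is bounded, so integration by parts in (2.3) gives $\|M_y\phi_j\|\le C/j$. With a kernel and tuning parameters as prescribed, [A1]–[A6] hold for $r=2$, $\alpha=8$, $\beta=5$ and $\nu=1/2$. The bound (4.2), whose proof does not use [A7], is then $O(n^{-4/9})$.

Conditions [A7] and (4.3) remain hypotheses here, as they are in Vanhems (2010). The first is used only for the differential equation, and the second only to pass from (4.2) to (4.4).

## A Proofs

Fix $y$ and drop it from the notation. In Sections A.1 and A.2, $g$ and $\widehat g$ stand for $g_y$ and $\widehat g_y$. Put

$$h=n^{-1/(2r+1)},\qquad \delta=h^r=(nh)^{-1/2}=n^{-\tau/2},\qquad \Delta=\widehat A-A,\qquad B=(T+a)^{-1/2}.$$

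Then $\|AB\|\le1$ and $\|B\|\le a^{-1/2}$. Since $r\ge2$ and $a\asymp\delta^{2\alpha/(2\beta+\alpha)}$ with $\alpha<2\beta$,

$$\gamma:=\frac{\delta^2}{ah^2}\le\frac\delta a\le Cn^{-c}\quad\text{for some }c>0. \tag{A.1}$$

Let $\mathcal K$ be the integral operator with kernel $K_{h_p}$. By [A5], $\|\mathcal K\|\le C$ and $\|\mathcal K\|_{HS}^2\le C/h$. The kernels of $\mathcal KA$ and $EF_1$ are obtained by smoothing $f$ in one and in three variables, respectively. Taylor's formula therefore gives

$$\|\mathcal KA-A\|_{HS}+\|EF_1-A\|_{HS}\le C\delta. \tag{A.2}$$

### A.1 Two sampling bounds

**Lemma A.1.** *For nonrandom unit vectors $\psi,\chi$ and each integer $q\ge1$,*

$$E\langle\chi,\Delta\psi\rangle^{2q}\le C_q\delta^{2q},\qquad E\|\Delta\psi\|^{2q}+E\|\Delta^*\psi\|^{2q}\le C_q\Big(\frac{\delta^2}h\Big)^q,\qquad E\|\Delta\|_{HS}^{2q}\le C_q\Big(\frac{\delta^2}{h^2}\Big)^q.$$

*Proof.* Let $X_i$ be i.i.d. centered elements of a Hilbert space, with $E\|X_i\|^2\le\sigma^2$ and $\|X_i\|\le b$. We use a form of the inequality of Rosenthal (1970):

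$$E\Big\|\frac1n\sum_iX_i\Big\|^{2q}\le C_q\Big(\frac{\sigma^2}n+\frac{b^2}{n^2}\Big)^q. \tag{A.3}$$

To see it, expand $\|\sum X_i\|^{2q}$ into products of scalar products. A product in which some index occurs only once has mean zero. Among the others, at most $C_qn^l$ involve exactly $l\le q$ distinct indices, and each of these has mean at most $\sigma^{2l}b^{2q-2l}$.

Now $\langle\chi,F_1\psi\rangle=k_1(\mathcal K^*\psi)(P_1)(\mathcal K^*\chi)(W_1)$, while

$$\|F_1\psi\|^2\le Ch^{-1}k_1^2(\mathcal K^*\psi)(P_1)^2,\qquad \|F_1\|_{HS}^2\le Ch^{-2}k_1^2 .$$

Integrating against $f\le C$ bounds the second moments of $\langle\chi,F_1\psi\rangle$, $F_1\psi$ and $F_1$ by $C/h$, $C/h^2$ and $C/h^3$. The case of $F_1^*\psi$ is symmetric. All these variables have norm at most $Ch^{-2}$, and $h^{-2}/n=\delta^2/h\le\delta$. Apply (A.3) after centering, and add the bias (A.2). □

**Lemma A.2.** *Let $\omega=\widehat s-\widehat A^*Ag$. For nonrandom $\psi$,*

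$$E\langle\psi,\omega\rangle^2\le C\delta^2\big(\|A\psi\|^2+a\|\psi\|^2\big),\qquad E\|B\omega\|^2\le C\delta^2/h.$$

*Proof.* For a fixed function $\chi$, put $\Lambda_i(\chi)=Q_ik_i\chi(W_i)-\langle Ag,\chi\rangle$. By (2.1),

$$E\Lambda_i(\chi)=\int K_{h_y}(y,y')\,\langle A_{y'}g_{y'}-A_yg_y,\chi\rangle\,dy'.$$

Thus [A2] and [A5] give $|E\Lambda_i(\chi)|\le C\delta\|\chi\|$ and $\operatorname{var}\Lambda_i(\chi)\le C\|\chi\|^2/h$.

For $H\subset\{1,\dots,n\}$ of size $\lceil n/2\rceil$, let $\widehat A_H=|H|^{-1}\sum_{j\in H}F_j$. By (3.1) and symmetry,

$$\langle\psi,\omega\rangle=\frac1{n(n-1)}\sum_{i\ne j}\Lambda_i(F_j\psi)=\operatorname*{average}_H\ \frac1{n-|H|}\sum_{i\notin H}\Lambda_i(\widehat A_H\psi).$$

Given the observations in $H$, the last sum has i.i.d. terms. Jensen's inequality yields

$$E\langle\psi,\omega\rangle^2\le C\Big(\delta^2+\frac1{nh}\Big)E\|\widehat A_H\psi\|^2\le C\delta^2E\|\widehat A\psi\|^2, \tag{A.4}$$

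since $\widehat A_H\psi$ has the same mean as $\widehat A\psi$ and at most twice its variance. Lemma A.1 and (A.1) give $E\|\Delta\|_{HS}^2\le Ca$, so the first claim follows.

For the second, sum (A.4) over $\psi=B\phi$, with $\phi$ running through an orthonormal basis:

$$E\|B\omega\|^2\le C\delta^2E\|\widehat AB\|_{HS}^2\le C\delta^2\big(\|AB\|_{HS}^2+1\big).$$

Finally, by (A.1) and (A.2),

$$\|AB\|_{HS}\le\|\mathcal K\|_{HS}\|AB\|+\|A-\mathcal KA\|_{HS}\|B\|\le Ch^{-1/2}. \qquad\square$$

### A.2 Proof of Proposition 4.3

Write $g_a=g_{y,a}$, $e=\widehat g-g_a$ and $v=A(g-g_a)=aAT^+g$. Then $\|g_a\|\le C$, $\|v\|\le C\sqrt a$ and $A^*v=ag_a$. Substituting $\widehat s=\omega+\widehat A^*Ag$ in (3.1) gives

$$(\widehat T+a)e=\omega+\widehat A^*(v-\Delta g_a)-A^*v=\omega-\widehat A^*\Delta g_a+\Delta^*v. \tag{A.5}$$

Scale $m\neq0$ so that $\langle m,T^+m\rangle=1$. The dual solution $z=T^+m$ then satisfies $\|Az\|^2+a\|z\|^2=1$. Consider the event

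$$G=\big\{\|\Delta\|^2\le a,\quad\|\Delta z\|^2\le h,\quad\|\Delta^*Az\|^2\le ah\big\}.$$

By Lemma A.1 and Markov's inequality, $\Pr(G^c)\le C_q\gamma^q$ for every $q$. The event $G$ depends only on the $(P_i,Y_i,W_i)$, and (3.1) gives $\|\widehat g\|\le Ca^{-1}h^{-4}n^{-1}\sum_i|Q_i|$. By [A2] and (A.1), for $q$ large enough,

$$E(\|e\|^21_{G^c})\le C_qa^{-2}h^{-8}\gamma^q\le C\delta^2. \tag{A.6}$$

Since $\|m\|^2\le\|T+a\|\le C$, it remains to work on $G$.

**Testing against $e$.** Let $N^2=\|\widehat Ae\|^2+a\|e\|^2$. On $G$ we have $\|B^{-1}e\|^2=\|Ae\|^2+a\|e\|^2\le3N^2$. The scalar product of (A.5) with $e$ therefore gives $N^2\le NZ$, where

$$Z=\sqrt3\,\|B\omega\|+\|\Delta g_a\|+a^{-1/2}\|\Delta^*v\|.$$

So $N\le Z$ on $G$, and the two lemmas give $EZ^2\le C\delta^2/h$. In particular, $E(\|e\|^21_G)\le EZ^2/a\le C\gamma h$. Together with (A.6), this proves $E\|e\|^2\to0$.

**Testing against $z$.** We have $\langle m,e\rangle=\langle z,(\widehat T+a)e\rangle-\langle(\widehat T-T)z,e\rangle$ and $\widehat T-T=\widehat A^*\Delta+\Delta^*A$. Hence (A.5) gives

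$$\langle m,e\rangle=\Big[\langle z,\omega\rangle-\langle Az,\Delta g_a\rangle+\langle v,\Delta z\rangle\Big]-\Big[\langle\Delta z,\Delta g_a+\widehat Ae\rangle+\langle\Delta^*Az,e\rangle\Big].$$

By the two lemmas, each term in the first bracket has mean square at most $C\delta^2$; for the third term, use $\|v\|\|z\|\le C$. On $G$, the second bracket is bounded in absolute value by

$$\sqrt h\,(Z+N)+\sqrt{ah}\,\|e\|\le3\sqrt h\,Z,$$

whose mean square is also at most $C\delta^2$. This proves (4.5). □

### A.3 Proof of Theorem 4.1

On the continuous functions $S:\mathcal I_y\to[-\varepsilon_2,\varepsilon_2]$, with the uniform norm, consider the map

$$S\longmapsto-\int_{p^1}^{\,\cdot}g(t,y-S(t))\,dt .$$

By (2.2) it is a contraction of this set into itself, so (1.1) has a unique solution. By [A5], $\widehat g$ is continuously differentiable, so the same argument solves (3.2) on a possibly smaller interval.

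Let $d=\widehat g-g$. All $\lambda_{yj}$ are positive, so dominated convergence gives

$$\|g_{y,a}-g_y\|^2=\sum_j\frac{a^2b_{yj}^2}{(\lambda_{yj}+a)^2}\to0.$$

Proposition 4.3 and [A7] now yield

$$\eta_n:=\int_{\mathcal I_y}\max_{|x-y|\le\varepsilon_2}|d(t,x)|\,dt\le\|\widehat g_y-g_y\|+\varepsilon_2\max_{D_y}|\partial_2d|=o_P(1). \tag{A.7}$$

Replacing $g$ by $\widehat g$ increases the bound on the values of the map by at most $\eta_n$. It increases the bound on its Lipschitz constant by at most $\varepsilon_1\max_{D_y}|\partial_2d|$. The inequalities (2.2) are strict, so with probability tending to one the contraction argument applies to $\widehat g$ on all of $\mathcal I_y$. □

### A.4 Proof of Theorem 4.2

**Linear decomposition.** Work on the event just obtained. Put $u=\widehat S_y-S_y$, $x(t)=y-S_y(t)$ and

$$\widehat\theta(t)=\int_0^1\partial_2\widehat g\big(t,x(t)-su(t)\big)\,ds.$$

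Subtracting (1.1) from (3.2), and differentiating (3.3), we obtain

$$u'=\widehat\theta u-d(t,x(t)),\qquad I'=\theta I-d(t,x(t)),\qquad u(p^1)=I(p^1)=0 .$$

By [A7], $\max|\widehat\theta|=O_P(1)$. Solving these two linear equations shows that $\max|u|+\max|I|=O_P(1)\,\eta_n=o_P(1)$. Then [A7] and the uniform continuity of $\partial_2g$ give $\max|\widehat\theta-\theta|=o_P(1)$.

The residual $R_n=u-I$ satisfies $R_n'=\widehat\theta R_n+(\widehat\theta-\theta)I$ and $R_n(p^1)=0$. Therefore

$$R_n(p,y)=\int_{p^1}^p(\widehat\theta-\theta)(t)\,I(t,y)\exp\Big(\int_t^p\widehat\theta(s)\,ds\Big)dt,$$

which is $o_P(1)\|I(\cdot,y)\|$ uniformly in $p$.

**Convergence in mean square.** Let $J=a^{-1/\alpha}$, so that $J\to\infty$ and $n^{-\tau}\asymp J^{-2\beta-\alpha}$. By [A3], $a/(\lambda_j+a)\le C\min\{1,(j/J)^\alpha\}$. Splitting the sum at $J$, as in Hall and Horowitz (2005), gives

$$\sum_jj^{-1-s}\frac a{\lambda_j+a}\le C_sJ^{-s}\qquad(0<s<\alpha). \tag{A.8}$$

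With $s=\beta+\nu-1/2$, this bounds the regularization bias:

$$\|M(g_{y,a}-g_y)\|\le\sum_j\frac a{\lambda_j+a}\,|b_j|\,\|M\phi_j\|\le CJ^{-(\beta+\nu-1/2)}.$$

Next, [A3] implies $2\nu-1<2\alpha-2\beta<\alpha$. We can thus choose $s$ with $\max(0,2\nu-1)<s<\min(2\nu,\alpha)$. Apply (4.5) to $m=m_y(p,\cdot)$, integrate over $p$, and use (A.8) with this $s$:

$$E\|M(\widehat g_y-g_{y,a})\|^2\le Cn^{-\tau}\sum_j\frac{\|M\phi_j\|^2}{\lambda_j+a}\le Cn^{-\tau}J^{\alpha-s}\le CJ^{-(2\beta+2\nu-1)}.$$

Both bounds are uniform in $y$, and $J\asymp n^{\tau/(2\beta+\alpha)}$. This proves (4.2). The right side of (4.3) is the left side of (4.2), so (4.4) follows. □
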